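# A Two-Dimensional Proof of the Poincaré Inequality for Signal Sampling on Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandlimited signal on a graphon is determined by its values outside a set $S$ whenever $S$ satisfies a strong enough Poincaré inequality. Le, Ruiz and Jegelka, extending a theorem of Pesenson, obtained such an inequality from the spectral gap of a graphon that contains two copies of $S$. We give a simpler proof with the same constant. The two copies of a signal span a plane on which the Rayleigh quotient is constant, and a plane contains a nonzero vector orthogonal to any given line. This settles the case treated by the earlier proofs, in which zero is a simple eigenvalue. One subtraction handles any multiplicity. We also show that the published statement needs a nondegeneracy hypothesis, and we work under the weakest possible one.

## 1 Introduction

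Graphons describe large dense graphs, so a sampling guarantee for a graphon bears on a whole family of networks. This note concerns the inequality behind one such guarantee.

**Poincaré inequalities and sampling.** Suppose a signal is observed everywhere except on a set $S$. Two signals with the same observations differ by a signal supported on $S$. If every nonzero signal supported on $S$ must oscillate, then slowly varying signals are determined by the observations. Writing $\mathcal L$ for the normalized Laplacian, we arrive at the following question.

**Problem 1.** Given $S$, find $\Lambda$ such that $\|X\|\le\Lambda\|\mathcal LX\|$ for all signals $X$ supported on $S$.

Pesenson (2008, Thm. 3.3) gave the answer $\Lambda=1/\lambda_1$ for graphs. Here $\lambda_1$ is the first nonzero eigenvalue of a graph $\Gamma(S)$, obtained by attaching two copies of $S$ to its neighborhood. Le, Ruiz and Jegelka (2024, Thm. 2) carried this result over to graphons. Their graphon Poincaré inequality is the theorem we reprove. We do not treat their separate results on Gaussian elimination.

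**Limitations of the existing proofs.** Both proofs extend $X$ to an odd function on $\Gamma(S)$ and compute the Laplacian of this function region by region. They then exhibit a null vector, verify that the odd function is orthogonal to it, and expand in eigenfunctions. Both take the null space to be one-dimensional, which can fail even when the original graph is connected.

**Contributions.**

1. We prove the inequality by counting dimensions. The proof needs neither the Laplacian of an extension nor a formula for a null vector.
2. We cover null spaces of any dimension, with no compactness assumption or lower bound on degrees. We obtain the inequality in the stronger form $\lambda_1\|X\|^2\le\langle X,\mathcal LX\rangle$.
3. We give examples showing that the two points on which we make the published statement precise are both needed.

### 1.1 Related Work

**Poincaré inequalities for sampling.** The construction of $\Gamma(S)$, the odd extension, and the passage from a Poincaré inequality to a uniqueness set are due to Pesenson (2008). His argument is the simplest earlier proof of the bound $1/\lambda_1$ that we know. Other constants have been obtained from vertex partitions (Führ and Pesenson, 2013) and from submatrices of powers of the Laplacian (Anis et al., 2016). Parada-Mayorga and Ribeiro (2024) define removable sets through an analogous inequality for the graphon adjacency operator, and compare its constant across graphons.

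**Separated test functions.** Bounding a second eigenvalue by combining two functions with separated supports is a classical technique. It appears for manifolds in Cheng (1975), and for graphs in Nilli (1991), Friedman (1993) and Quenell (1996). For matrices it is a case of Cauchy interlacing. Our contribution is to observe that, applied to the two copies of $S$, it proves the inequality above. We are not aware of an earlier proof of that inequality along these lines.

**Uncertainty principles.** Lenz et al. (2016) derive stable sampling estimates on graphs from lower bounds for Dirichlet Laplacians. Lenz and Stollmann (2026) derive such estimates from local Poincaré inequalities in a general setting. Thm. 2(b) below is an elementary estimate of the same kind.

## 2 Preliminaries

**Graphons and the Laplacian.** A *graphon* is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$, and a *signal* is a real function $X\in L^2([0,1])$. The *degree function* and the *normalized Laplacian* are

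$$
\mathbf d(u)=\int\mathbf W(u,v)\,dv,\qquad
\mathcal LX(u)=X(u)-\int\frac{\mathbf W(u,v)}{\sqrt{\mathbf d(u)\mathbf d(v)}}\,X(v)\,dv,
$$

where the fraction is $0$ if either degree vanishes. The same definitions apply on any finite measure space. Scaling the measure or the kernel by a positive constant leaves $\mathcal L$ unchanged.

**Total variation.** The operator $\mathcal L$ is self-adjoint and satisfies $0\preceq\mathcal L\preceq2I$ (App. A). The *total variation* of a signal is $\mathrm{TV}(X)=\langle X,\mathcal LX\rangle$. By positivity, $\mathrm{TV}(X)=0$ if and only if $\mathcal LX=0$. We regard $L^2(S)$ as the space of signals that vanish outside $S$.

## 3 Sampling Graphon Signals

**Definition 1 (Paley–Wiener space).** $PW_\lambda(\mathbf W)$ is the range of the spectral projection of $\mathcal L$ onto $[0,\lambda]$. When $\mathcal L$ has an eigenbasis, this is the closed span of the eigenfunctions with eigenvalue at most $\lambda$.

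**Definition 2 (Uniqueness set).** A measurable set $U$ is a *uniqueness set* for $PW_\lambda(\mathbf W)$ if any two signals in that space that agree a.e. on $U$ agree a.e. on $[0,1]$.

## 4 Main Results

### 4.1 The Poincaré inequality

Fix a measurable set $S\subset[0,1]$. Its *neighborhood* is

$$
\mathcal N(S)=\Big\{v\in[0,1]\setminus S:\int_S\mathbf W(u,v)\,du>0\Big\}.
$$

Let $S'$ be a disjoint copy of the measure space $S$, and put $D=S\sqcup S'\sqcup\mathcal N(S)$. Let $\theta:D\to[0,1]$ send each point of $S'$ to its original and fix all other points. The *doubled graphon* on $D$ is

$$
\Gamma(S)(u,v)=\begin{cases}0&\text{if one of }u,v\text{ is in }S\text{ and the other is in }S',\\ \mathbf W(\theta u,\theta v)&\text{otherwise.}\end{cases}
$$

Write $\mathcal L_\Gamma$ for its normalized Laplacian, and set

$$
\lambda_1=\inf\Big\{\frac{\langle F,\mathcal L_\Gamma F\rangle}{\|F\|^2}\;:\;F\neq0,\ F\perp\ker\mathcal L_\Gamma\Big\}.\tag{1}
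$$

Le et al. (2024, Sec. 2.2) work with Laplacians that have an orthonormal eigenbasis, with eigenvalues accumulating only at $1$. In that setting (1) is Rayleigh's formula for the smallest nonzero eigenvalue, so our $\lambda_1$ is exactly theirs. In general, (1) is the infimum of the nonzero spectrum.

**Theorem 1 (Graphon Poincaré inequality).** *Let $S\subset[0,1]$ be measurable, with $\mathcal N(S)$ of positive measure. Assume that*

$$
\mathcal LZ\ne0\quad\text{for every nonzero }Z\in L^2(S).\tag{H}
$$

*Then every $X\in L^2(S)$ satisfies*

$$
\lambda_1\|X\|^2\le\mathrm{TV}(X),\qquad\text{and hence}\qquad\lambda_1\|X\|\le\|\mathcal LX\|.
$$

Hypothesis (H) does not appear in the published statement, but it costs no generality. If (H) fails, then $\|X\|\le\Lambda\|\mathcal LX\|$ fails on $L^2(S)$ for every finite $\Lambda$. The hypothesis is automatic if $\mathbf W$ is connected (App. A). It is also automatic if $\ker\mathcal L_\Gamma$ is one-dimensional, as in the earlier proofs (App. B). App. C shows that (H) can fail, and that an eigenvalue cannot replace (1) when there is continuous spectrum.

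The complete proof is in App. B. For a finite graph with $\Gamma(S)$ connected, it reads as follows. Let $A$ be the principal submatrix of $\mathcal L$ on $S$. Then $A\oplus A$ is a principal submatrix of $\mathcal L_\Gamma$, and its least eigenvalue is repeated. By interlacing, the second eigenvalue $\lambda_1$ of $\mathcal L_\Gamma$ is at most the least eigenvalue of $A$. The proof in App. B argues directly and does not invoke the interlacing theorem.

**Comparison with the earlier proofs.** All three proofs use the fact that doubling preserves degrees on $S$. In the case covered by the earlier proofs, the remaining steps compare as follows.

| Pesenson; Le, Ruiz and Jegelka | This note |
|---|---|
| Compute $\mathcal L_\Gamma F$ on $S$, $S'$ and $\mathcal N(S)$ for the odd extension $F$, using cancellation on $\mathcal N(S)$, and compare its norm with $\lVert\mathcal LX\rVert$ | Read the Rayleigh quotient off two equal diagonal blocks |
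| Find the null vector of $\mathcal L_\Gamma$ | Not needed |
| Integrate $F$ against the null vector | One homogeneous equation in two unknowns has a nonzero solution |
| Expand $F$ and $\mathcal L_\Gamma F$ in eigenfunctions | Use (1) and Cauchy–Schwarz |

In this case the new proof never looks at how the copies are attached. It therefore applies to any graphon with a one-dimensional null space that contains two nonadjacent copies of $S$ with their original internal weights and degrees. The two copies may even be attached differently, so that there is no reflection symmetry to use.

### 4.2 Bandwidth of uniqueness sets

For completeness we record the consequence for sampling. Part (a) is Thm. 3 of Le et al. (2024), and we keep Pesenson's argument for it. Part (b) uses the total variation form of Thm. 1.

**Theorem 2.** *Let $S$ be measurable, let $U=[0,1]\setminus S$, and let $\lambda\ge0$.*

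*(a) If $\|X\|\le\Lambda\|\mathcal LX\|$ on $L^2(S)$ and $\lambda\Lambda<1$, then $U$ is a uniqueness set for $PW_\lambda(\mathbf W)$.*

*(b) Under the hypotheses of Thm. 1, if $\lambda<\lambda_1$, then every $X\in PW_\lambda(\mathbf W)$ satisfies*

$$
\int_UX^2\ \ge\ \frac{\lambda_1-\lambda}{2-\lambda}\,\|X\|^2 .
$$

The proof is also in App. B.

## A Standard Background

The facts below are standard. Those in the first paragraph hold on any finite measure space, so they also apply to $\Gamma(S)$.

**Boundedness and positivity.** For a signal $X$, put $f_X=X/\sqrt{\mathbf d}$ where $\mathbf d>0$, and $f_X=0$ elsewhere. Then

$$
\iint\mathbf W(u,v)f_X(u)^2\,du\,dv=\int_{\{\mathbf d>0\}}X^2\le\|X\|^2 .
$$

By Cauchy–Schwarz, $\iint\mathbf W(u,v)\,|f_X(u)f_Y(v)|\,du\,dv\le\|X\|\|Y\|$. So $I-\mathcal L$ is a self-adjoint contraction, and $0\preceq\mathcal L\preceq2I$.

**Connected graphons satisfy (H).** A graphon is *connected* if $\int_{T\times T^c}\mathbf W>0$ whenever $0<|T|<1$. Expanding the square shows that

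$$
\mathrm{TV}(Z)=\frac12\iint\mathbf W(u,v)\big(f_Z(u)-f_Z(v)\big)^2\,du\,dv+\int_{\{\mathbf d=0\}}Z^2 .
$$

Suppose $Z\in L^2(S)$ and $\mathcal LZ=0$, and let $T=\{Z\ne0\}$. Both terms on the right vanish. The second shows that $f_Z\neq0$ a.e. on $T$. Since $f_Z=0$ off $T$, the first then gives $\mathbf W=0$ a.e. on $T\times T^c$. We have $|T|\le|S|<1$ because $\mathcal N(S)$ has positive measure. Connectedness therefore forces $|T|=0$.

## B Proofs for Section 4

**Proof of Thm. 1.**

*Step 1: A plane with constant Rayleigh quotient.* By the definition of $\mathcal N(S)$ and Tonelli's theorem, $\mathbf W$ vanishes a.e. between $S$ and the complement of $S\cup\mathcal N(S)$. So for a.e. $u\in S$, both $u$ and its copy have degree $\mathbf d(u)$ in $\Gamma(S)$. No edge joins $S$ to $S'$. Identifying $L^2(D)$ with $L^2(S)\oplus L^2(S)\oplus L^2(\mathcal N(S))$, we therefore have

$$
\mathcal L_\Gamma=\begin{pmatrix}A&0&B\\0&A&B\\B^*&B^*&C\end{pmatrix},\qquad AX=(\mathcal LX)|_S,\tag{2}
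$$

for some bounded operators $B$ and $C$. Fix a nonzero $X\in L^2(S)$. Whenever $a^2+b^2=1$, the function $F=(aX,bX,0)$ satisfies

$$
\|F\|=\|X\|,\qquad\langle F,\mathcal L_\Gamma F\rangle=\langle X,AX\rangle=\mathrm{TV}(X).\tag{3}
$$

*Step 2: Choose $(a,b)$ so that $F\perp\ker\mathcal L_\Gamma$.* If the kernel is a line, this is one homogeneous linear equation in $(a,b)$, so it has a unit solution.

For a kernel of any dimension, let $(Y,Z,g)\in\ker\mathcal L_\Gamma$. Subtracting the first two rows of (2) gives $A(Y-Z)=0$. Thus $\mathrm{TV}(Y-Z)=0$, and $Y=Z$ by (H). Hence $a=-b$, which is Pesenson's odd choice, works.

With this $F$, equations (1) and (3) and Cauchy–Schwarz give

$$
\lambda_1\|X\|^2\le\mathrm{TV}(X)\le\|X\|\,\|\mathcal LX\|.\qquad\blacksquare
$$

**Remark.** Step 1 does not use (H). Let $K_S=L^2(S)\cap\ker\mathcal L$. If $0\ne X\in K_S$, then (3) and positivity put both $(X,0,0)$ and $(0,X,0)$ in $\ker\mathcal L_\Gamma$. So a one-dimensional kernel implies (H). If (H) fails, Step 2 still gives $Y-Z\in K_S$. The conclusion of Thm. 1 then holds for every $X\in L^2(S)$ orthogonal to $K_S$.

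**Proof of Thm. 2.** (a) Let $Z$ be the difference of two signals in $PW_\lambda(\mathbf W)$ that agree on $U$. Then $Z\in L^2(S)\cap PW_\lambda(\mathbf W)$, so $\|Z\|\le\Lambda\|\mathcal LZ\|\le\Lambda\lambda\|Z\|$. Hence $Z=0$.

(b) Note that $\lambda<\lambda_1\le2$. Let $P$ be the orthogonal projection onto $PW_\lambda(\mathbf W)$, and let $Y=X\mathbf 1_S$. Since $(2-\lambda)P\preceq2I-\mathcal L$, Thm. 1 gives

$$
(2-\lambda)\|PY\|^2\le2\|Y\|^2-\mathrm{TV}(Y)\le(2-\lambda_1)\|Y\|^2 .
$$

Also $\|Y\|^2=\langle X,Y\rangle=\langle X,PY\rangle\le\|X\|\|PY\|$. Together these give $\|Y\|^2\le\frac{2-\lambda_1}{2-\lambda}\|X\|^2$. The claim follows because $\int_UX^2=\|X\|^2-\|Y\|^2$. $\blacksquare$

## C Small Examples

These examples explain the wording of Thm. 1. Its proof does not depend on them.

**Hypothesis (H) can fail.** Let $\mathbf W$ be the indicator of $[0,\frac12)^2\cup[\frac12,1]^2$, and let $S=[0,\frac34)$. Then $\mathcal N(S)=[\frac34,1]$. The double is a step graphon, so its Laplacian has an eigenbasis and a smallest nonzero eigenvalue. However, $X=\mathbf 1_{[0,1/2)}$ is supported on $S$ and satisfies $\mathcal LX=0$. Thus positive measure of $\mathcal N(S)$ alone implies no Poincaré inequality.

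**The kernel need not be a line.** Split $[0,1]$ into five equal intervals $I_1,\dots,I_5$. Let $\mathbf W=1$ between consecutive intervals and $0$ elsewhere, so that $\mathbf W$ is connected. For $S=I_1\cup I_5$ we have $\mathcal N(S)=I_2\cup I_4$, and $\Gamma(S)$ has two components. The square root of its degree function, restricted to either component, is a null vector. The second half of Step 2 covers this case.

**With continuous spectrum, (1) is needed.** Let $I_k=(2^{-k-1},2^{-k}]$ for $k\ge0$. Again let $\mathbf W=1$ between consecutive intervals and $0$ elsewhere. This graphon is connected. Take $S=(0,\frac12]$, so that $\mathcal N(S)=I_0$.

Write $I_{-k}$ for the copy of $I_k$, and let $e_k=\mathbf 1_{I_k}/\sqrt{|I_k|}$ for $k\in\mathbb Z$. The degree in $\Gamma(S)$ is $|I_0|$ on $I_0$, and $\frac52|I_k|$ on $I_k$ for $k\neq0$. The operator $I-\mathcal L_\Gamma$ vanishes on the orthogonal complement of the $e_k$. On their closed span it is tridiagonal with zero diagonal. Its entries between indices $0$ and $\pm1$ equal $\beta=\sqrt{2/5}$, and its other entries between consecutive indices equal $\frac25$.

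Let $x\in\ell^2(\mathbb Z)$ be an eigenvector of this matrix, with eigenvalue $t$. Its two tails cannot both vanish, since the equation at index $1$ would then give $x_0=0$. The recurrence at indices $|k|\ge2$ and square summability therefore force

$$
x_{\pm k}=c_\pm z^k\quad(k\ge1),\qquad0<|z|<1,\qquad t=\tfrac25(z+z^{-1}).
$$

The equations at $\pm1$ give $x_0=\beta c_+=\beta c_-\ne0$. The equation at $0$ then gives $t=2z$, so $z=\pm\frac12$ and $t=\pm1$.

The eigenvalues of $\mathcal L_\Gamma$ are thus $0$, $1$ and $2$, and the smallest nonzero one is $1$. Yet $X=e_2+e_3$ is supported on $S$, and

$$
\mathcal LX=\tfrac35(e_2+e_3)-\tfrac25(e_1+e_4),\qquad\|\mathcal LX\|^2=\tfrac{26}{25}<2=\|X\|^2 .
$$

So without an eigenbasis the inequality can fail for the smallest nonzero eigenvalue, while Thm. 1 holds with $\lambda_1$ as in (1).
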